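\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\osc}{osc}

\title{A Min--Max Threshold for Stable Strategic Gradients\\ in Nonlocal Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the nonlocal coordination model of McAlister, Fefferman and Mengesha, a gradual change of strategy across a bounded population has to be maintained from outside. We ask how much forcing this takes. We assume a symmetric $C^1$ kernel $K\ge0$ which is positive on the diagonal, and an even, compactly supported $C^3$ recognition function $\rho\ge0$ with $\rho''(0)<0$. The strength of an environment is the largest spatial gradient of the marginal payoff it confers. We identify a critical strength, equal to $\max_\xi\xi^2\hat\rho(\xi)$ times a min--max width of the player domain weighted by $K$. Below it, every stable Lipschitz stationary solution has a definite share of the players within one recognition radius of a single strategy, whatever the boundary data. Above it, if $K$ is positive semidefinite (for instance constant or Gaussian), suitably chosen forcing sustains smooth, asymptotically stable Nash equilibria in which all such shares are arbitrarily small. For a well-mixed population the width is the least possible maximal area in a nested sweepout of the domain. When boundary data are the only forcing, and $K$ satisfies one more condition met by Gaussians, we also bound the oscillation of a Lipschitz stationary solution in terms of its number of unstable directions, independently of the data.
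\end{abstract}

\section{Introduction}\label{sec:intro}

Dialects, customs and animal signals are useful to the extent that they are shared with neighbors. Even so, they often change gradually across a region, until the inhabitants of its two ends have little in common \cite{Endler,Heeringa}. McAlister, Fefferman and Mengesha \cite{MFM} call such a pattern a \emph{strategic gradient} and study it through the equation
\[
u_t=g[u],\qquad g[u](x)=\int K(x,y)\,\rho'\big(u(x)-u(y)\big)\,dy .
\]
Here $u(x)\in\R$ is the strategy of player $x$, the kernel $K$ is the relational structure, and the recognition function $\rho$ rewards strategies that differ by less than a radius $a$. Under their coordination hypotheses, every stationary solution in a bounded isolated population is piecewise constant. They therefore attribute observed gradients to outside causes, such as boundary data or an intrinsic benefit that depends on position.

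This leaves a quantitative question: \emph{how much outside forcing does a strategic gradient need?} One might expect a very broad gradient to need almost none. When strategies are spread over a range much longer than $a$, each player recognizes almost nobody, and $g[u]$ is uniformly small.

A calculation on an interval with $K\equiv1$ suggests otherwise. Add a force $f(x,u)$ with $|\partial_xf|\le\gamma$ and consider a profile of large slope $L$. Strategies have density $1/L$, and they clump at rate $\omega/L$, where $\omega=\max_\xi\xi^2\hat\rho(\xi)$. A force that holds the slope at $L$ restores a displaced player at a rate of at most about $\gamma/L$. The slope cancels, and stability requires $\gamma\ge\omega$.

We turn this calculation into a theorem about arbitrary Lipschitz profiles, environments and boundary data in every dimension, under the hypotheses (H1)--(H3) of Section~\ref{sec:setup}. Each level set of a broad profile demands a strength $\omega$ times the largest eigenvalue of $K$ on that level set. The level sets must sweep out the whole domain, so the cheapest profile is the one whose worst level set is cheapest. This defines a min--max width $\cW(K)$ and a critical strength
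\[
\gamma^*=\omega(\rho)\,\cW(K).
\]
Below $\gamma^*$, a stable Lipschitz profile always contains a strategic community of definite size. Above $\gamma^*$ this conclusion fails, provided $K$ is positive semidefinite (Theorem~\ref{thm:main}). Boundary data cannot replace the environment. For a Gaussian kernel of width $s$, a stable Lipschitz profile with no environment changes by at most a constant times $a$ over a distance $s$, however it is driven from the boundary (Theorem~\ref{thm:boundary} and Corollary~\ref{cor:entire}).

Section~\ref{sec:setup} reviews earlier work and defines the forced game, stability and the width. Section~\ref{sec:analysis} states the results. Section~\ref{sec:examples} evaluates the threshold in several cases and shows what fails under weaker hypotheses, and Section~\ref{sec:conclusion} discusses the consequences. The longer proofs are in Appendix~\ref{app}.

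\section{Model setup}\label{sec:setup}

\subsection{Background}

For constant $K$, the equation $u_t=g[u]$ is a smooth, continuous-time version of the bounded confidence model of Hegselmann and Krause \cite{HK}. Convergence to clusters in models of this kind, and the stability of the clusters, are studied in \cite{BHT,HO}. The closest calculation to ours is that of Garnier, Papanicolaou and Yang \cite{GPY}. They linearize about the uniform opinion density and find, in our notation, growth rates proportional to $\xi^2\hat\rho(\xi)$. The number $\omega$ is thus theirs. Wiley, Strogatz and Girvan \cite{WSG} similarly find the steepest stable affine profile on a ring of oscillators. These are Fourier analyses of one explicit state. A lower bound on the forcing has to cover all profiles at once, and no explicit form is available for them.

Estimates valid for all stable solutions are known for other nonlocal problems. Cinti, Serra and Valdinoci \cite{CSV} bound the perimeter of stable nonlocal minimal sets. Cabr\'e, Cinti and Serra \cite{CCS} bound the total variation of stable solutions of fractional semilinear equations with $|u|<1$, and finite Morse index is treated in \cite{CFS}. Those operators have a comparison principle. Ours does not, because $\rho''$ changes sign, and the range of $u$ is the quantity we have to control. We take from this literature the idea of testing stability with derivatives of the solution, in the form $\eta|\nabla u|$ due to Sternberg and Zumbrun \cite{SZ}.

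Widths come from the Almgren--Pitts theory of minimal surfaces \cite{Pitts}. Nested sweepouts are studied by Chambers and Liokumovich \cite{CL}, and Guaraco \cite{Guaraco} relates the width to mountain-pass energies of the Allen--Cahn equation. Surface geometry also enters the coordination game with discrete strategies, through mean curvature flow \cite{MB}. We do not know of earlier work in which a width is the threshold for the existence of stable states.

\subsection{The forced game}

Throughout we assume the following.
\begin{itemize}
\item[(H1)] $\Omega\subset\R^n$ is bounded, open and connected, with Lipschitz boundary.
\item[(H2)] $\rho\in C^3(\R)$ is even and nonnegative, vanishes outside $[-a,a]$, and has $\rho''(0)<0$.
\item[(H3)] $K:\overline\Omega\times\R^n\to[0,\infty)$ is measurable and $C^1$ in $x$, and $K(x,y)+|\nabla_xK(x,y)|\le H(y)$ for some $H\in L^1(\R^n)$. On $\overline\Omega\times\overline\Omega$ it is continuous and symmetric, with $K(x,x)>0$.
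\end{itemize}
These ask for more smoothness than \cite{MFM}, but they cover the Gaussian kernel and the bump function used in the numerical experiments there. We fix $\beta,r_0,\sigma>0$ such that
\begin{equation}\label{eq:beta}
K(x,y)\ge\beta\ \text{ for }x,y\in\overline\Omega,\ |x-y|\le r_0,\qquad \rho\ge\beta\ \text{ and }\ -\rho''\ge\beta\ \text{ on }[-\sigma,\sigma].
\end{equation}

A profile is a measurable function $u:\R^n\to\R$. Its values outside $\Omega$ are the \emph{boundary data}. They are held fixed and need not be bounded or continuous. An isolated population is the case $K(x,y)=0$ for $y\notin\overline\Omega$, in which the boundary data play no role. A player $x\in\Omega$ who uses strategy $z$ against $u$ earns $S(x,z)+F(x,z)$, where
\[
S(x,z)=\int_{\R^n}K(x,y)\,\rho\big(z-u(y)\big)\,dy
\]
and $F$ is an intrinsic benefit. We call $f=\partial_zF$ the \emph{environment}, and assume that $f\in C^1(\overline\Omega\times\R)$ with $\partial_z^2f$ continuous. As in \cite{MFM}, players move in the direction of their marginal payoff:
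\begin{equation}\label{eq:main}
u_t=g[u]+f(x,u)=(S_z+f)(x,u)\qquad\text{in }\Omega .
\end{equation}
A \emph{Lipschitz stationary solution} is a profile which is Lipschitz on $\Omega$ and makes the right side vanish there. We define the \emph{strength} of the environment and the size of the \emph{largest community} by
\[
[f]=\sup_{x,z}|\nabla_xf(x,z)|,\qquad \cC(u)=\sup_{z\in\R}\big|\{x\in\Omega:|u(x)-z|\le a\}\big| .
\]
The strength measures only how incentives differ from place to place. It does not limit the size of $f$ or its dependence on $z$. A broad strategic gradient is a Lipschitz profile for which $\cC(u)$ is small.

\subsection{Stability}

Let $u$ be a stationary solution which is continuous on $\overline\Omega$. The linearization $\cL$ of \eqref{eq:main} at $u$ is bounded and self-adjoint on $L^2(\Omega)$, with quadratic form
\[
Q(\varphi)=\int_\Omega b\,\varphi^2dx+\cB(\varphi),\qquad
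\cB(\varphi)=-\int_\Omega\int_\Omega K(x,y)\rho''\big(u(x)-u(y)\big)\varphi(x)\varphi(y)\,dy\,dx,
\]
where $b(x)=(S_{zz}+f_z)(x,u(x))$. The \emph{index} $\ind(u)$ is the supremum of the dimensions of subspaces on which $Q$ is positive definite. We call $u$ \emph{stable} if $Q\le0$, and \emph{strictly stable} if $Q(\varphi)\le-c\|\varphi\|_2^2$ for some $c>0$. The next lemma, proved in the appendix, connects these notions to the sup norm stability considered in \cite{MFM}.

\begin{lemma}[Meaning of stability]\label{lem:lyap}
If $u$ is Lyapunov stable for \eqref{eq:main} in $C(\overline\Omega)$, then it is stable. If $u$ is strictly stable, then it is asymptotically stable in $C(\overline\Omega)$ and Lipschitz on $\Omega$.
\end{lemma}

\subsection{The width of a relational structure}

With $\hat\rho(\xi)=\int\rho(z)e^{-i\xi z}dz$, Plancherel's theorem gives
\begin{equation}\label{eq:omega}
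\omega=\omega(\rho):=\max_{\xi\in\R}\xi^2\hat\rho(\xi)=\sup\big\{\langle-\rho''*\zeta,\zeta\rangle:\zeta\in C_c(\R),\ \|\zeta\|_2=1\big\}.
\end{equation}
This number is positive because $\hat\rho(0)>0$.

For a set $E$ of finite perimeter in $\Omega$, let $P_E=|D\chi_E|$ be its perimeter measure on $\Omega$. For smooth $E$ this is surface area on $\partial E\cap\Omega$. The largest eigenvalue of $K$ on this border is
\[
\lambda_K(E)=\sup\Big\{\iint K(x,y)\phi(x)\phi(y)\,dP_E(x)\,dP_E(y):\int\phi^2\,dP_E\le1\Big\}.
\]
A \emph{sweepout} is a family $(E_t)_{0<t<1}$ of subsets of $\Omega$ of finite perimeter, with $|E_t|=t|\Omega|$ and $|E_{t'}\setminus E_t|=0$ for $t'<t$. The \emph{width} of the relational structure is
\[
\cW=\cW(K)=\inf_{\text{sweepouts}}\ \sup_{0<t<1}\lambda_K(E_t).
\]
Slicing by parallel hyperplanes shows that $\cW<\infty$. Taking $\phi$ to be a multiple of $\chi_A$ gives
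\begin{equation}\label{eq:perim}
\lambda_K(E)\ge\beta\,P_E(A)\qquad\text{for every Borel set }A\subset\Omega\text{ of diameter at most }r_0 .
\end{equation}
Given a small ball in $\Omega$, some member of any sweepout fills exactly half of it. The relative isoperimetric inequality and \eqref{eq:perim} then give $\cW>0$.

\section{Model analysis}\label{sec:analysis}

\subsection{The cost of holding a profile in place}

We begin with two lemmas which nearly determine the strength needed to stabilize a given profile. Let $\mu$ be the image of the measure $H(y)\,dy$ under $u$, and put $m(z)=\mu([z-a,z+a])$. For every profile, whatever its boundary data,
\begin{equation}\label{eq:m}
\mu(\R)=\|H\|_1,\qquad \int_\R m\,dz=2a\|H\|_1,\qquad |\nabla_xS_z(x,z)|\le\|\rho'\|_\infty\,m(z).
\end{equation}

\begin{lemma}[Necessary strength]\label{lem:nec}
Let $u$ be a Lipschitz stationary solution with $[f]\le\gamma$, and let $\eta\in L^\infty(\Omega)$. If $Q(\eta|\nabla u|)\le0$, then
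\[
\cB(\eta|\nabla u|)\le\int_\Omega\big(\gamma+\|\rho'\|_\infty\,m(u)\big)\,\eta^2|\nabla u|\,dx .
\]
\end{lemma}

\begin{proof}
The function $S_z+f$ is $C^1$ and vanishes on the graph of $u$. Differentiating along the graph gives $b\nabla u=-\nabla_x(S_z+f)(x,u)$ almost everywhere. By \eqref{eq:m}, $|b||\nabla u|\le\gamma+\|\rho'\|_\infty m(u)$. Insert this in the inequality $\cB(\eta|\nabla u|)\le-\int b\,\eta^2|\nabla u|^2$.
\end{proof}

\begin{lemma}[Sufficient strength]\label{lem:suff}
Let $u$ be a profile which is smooth on $\overline\Omega$, and let $G\in C^\infty(\overline\Omega)$ be positive with $G\ge|\nabla u|$. Suppose that $\gamma_1\ge0$ and
\begin{equation}\label{eq:suff}
\cB(\eta G)\le\gamma_1\int_\Omega\eta^2G\,dx\qquad\text{for all }\eta\in L^2(\Omega).
\end{equation}
If $\gamma>\gamma_1+\sup|\nabla_xS_z|$, then there is an environment with $[f]\le\gamma$ for which $u$ is a strictly stable stationary solution and $u(x)$ is the unique best response of every player $x\in\Omega$.
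\end{lemma}

\begin{proof}
Choose $\gamma_2$ with $\gamma_1<\gamma_2<\gamma-\sup|\nabla_xS_z|$. With $S$ computed from the given $u$, set
\[
f(x,z)=-S_z(x,z)+\gamma_2\,\epsilon\arctan\theta,\qquad \theta=\frac{u(x)-z}{\epsilon\,G(x)} .
\]
The $x$-gradient of $\epsilon\arctan\theta$ is $(1+\theta^2)^{-1}(\nabla u-\epsilon\theta\nabla G)/G$, whose norm is at most $1+\epsilon\|\nabla\log G\|_\infty$. Hence $[f]\le\gamma$ for small $\epsilon>0$. The marginal payoff $S_z+f$ has the sign of $u(x)-z$, so $u$ is stationary and $u(x)$ is the unique best response. Finally $b=-\gamma_2/G$, and \eqref{eq:suff} gives $Q(\varphi)\le-(\gamma_2-\gamma_1)\int\varphi^2/G$.
\end{proof}

Boundary data enter Lemma~\ref{lem:nec} only through $m$, whose integral is fixed. They cannot act strongly on all of a long range of strategies. The same is true of a finite number of unstable directions.

\begin{lemma}[A range of strategies with little outside help]\label{lem:quiet}
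Let $u$ be a Lipschitz stationary solution with $[f]\le\gamma$ and $\ind(u)=k<\infty$. Let $\nu\ge\mu$ be a finite Borel measure on $\R$ and $N\ge1$ an integer. Every interval of length $2(N+a)(N+k)$ contains an interval $(\bar z-N-a,\bar z+N+a)$ of $\nu$-measure at most $\nu(\R)/N$ such that
\begin{equation}\label{eq:quiet}
\cB(\eta|\nabla u|)\le\Big(\gamma+\frac{\|\rho'\|_\infty\nu(\R)}{N}\Big)\int_\Omega\eta^2|\nabla u|\,dx
\end{equation}
for every $\eta\in L^\infty(\Omega)$ that vanishes where $|u-\bar z|\ge N$.
\end{lemma}

\begin{proof}
Cut the interval into $N+k$ open intervals of length $2(N+a)$, with centers $z_i$. Functions carried by different sets $\{|u-z_i|<N\}$ are $Q$-orthogonal, since the corresponding strategies differ by more than $a$. So at most $k$ of these sets carry a function with $Q>0$. At least $N$ intervals remain, and one of them has $\nu$-measure at most $\nu(\R)/N$. If $\bar z$ is its center, then $m(z)\le\nu(\R)/N$ for $|z-\bar z|<N$, and Lemma~\ref{lem:nec} applies.
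\end{proof}

\subsection{The environmental threshold}

We can now state the main result. We call $K$ positive semidefinite if $\int_\Omega\int_\Omega K\varphi\varphi\ge0$ for all $\varphi\in L^2(\Omega)$. Constant and Gaussian kernels have this property.

\begin{theorem}[Threshold for broad strategic gradients]\label{thm:main}
Assume (H1)--(H3), and let $\gamma^*=\omega(\rho)\,\cW(K)$.
\begin{itemize}
\item[(i)] For each $0\le\gamma<\gamma^*$ there is a $c>0$, depending only on $\gamma,\Omega,K,\rho$, with the following property. For all boundary data and every environment with $[f]\le\gamma$, every Lipschitz stationary solution satisfies
\[
\cC(u)\ge\frac{c}{1+\ind(u)} .
\]
In particular $\cC(u)\ge c$ when $u$ is stable.
\item[(ii)] Suppose that $K$ is positive semidefinite. For each $\gamma>\gamma^*$ and $\epsilon>0$ there are boundary data, an environment with $[f]\le\gamma$, and a strictly stable stationary solution $u$, smooth on $\overline\Omega$, with $\cC(u)<\epsilon$. In this solution every player in $\Omega$ uses a unique best response.
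\end{itemize}
\end{theorem}

By Lemma~\ref{lem:lyap}, the threshold is the same for linear, Lyapunov and asymptotic stability. The two ingredients of the game enter it separately, the recognition function through $\omega$ and the relational structure through $\cW$.

On an interval the conclusion can be made pointwise, and positive semidefiniteness is not needed. The following statement includes every translation-invariant kernel satisfying (H3).

\begin{theorem}[Threshold for steepness on an interval]\label{thm:1d}
Assume (H1)--(H3) with $n=1$ and $K(x,x)\equiv\kappa$.
\begin{itemize}
\item[(i)] If $0\le\gamma<\omega\kappa$, there is a $C$ such that $\osc_\Omega u\le C(1+\ind(u))$ for every Lipschitz stationary solution, with any boundary data and any environment with $[f]\le\gamma$.
\item[(ii)] If $\gamma>\omega\kappa$, then for all large $L$ the profile $u(x)=Lx$ is a strictly stable stationary solution for some environment with $[f]\le\gamma$.
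\end{itemize}
\end{theorem}

\subsection{Forcing through the boundary}

When boundary data are the only forcing, a pointwise bound holds in every dimension. For this we need control of how $K$ approaches zero.
\begin{itemize}
\item[(H4)] For some $p\in(2n-1,\infty]$ and $A>0$, and some $H$ as in (H3), $|\nabla_xK|\le A\,H^{1/p}K^{1-1/p}$.
\end{itemize}
The Gaussian satisfies (H4) for every finite $p$, with $H(y)$ a multiple of $\sup_{x\in\Omega}(1+|x-y|)^pK(x,y)$. The case $p=\infty$ reads $|\nabla_xK|\le AK$.

\begin{theorem}[Bound independent of the boundary data]\label{thm:boundary}
Assume (H1)--(H4) and $f=0$. Let $\alpha=p/(p-n)$, with $\alpha=1$ if $p=\infty$. There are $c,C>0$, depending only on $\Omega,K,\rho,p$, such that every Lipschitz stationary solution, with any boundary data, satisfies
\[
\inf_{x\in\Omega}S(x,u(x))\ge c\,(1+\ind(u))^{-\alpha},\qquad \osc_\Omega u\le C\,(1+\ind(u))^{\alpha}.
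\]
\end{theorem}

Thus in a stable gradient driven from the boundary, every player earns a definite payoff from coordination. If the boundary data are continuous and oscillate by more than $C$ on $\partial\Omega$, then no stable Lipschitz solution joins them continuously. The theorem also applies on unbounded domains, where \cite{MFM} observe that affine profiles are stationary.

\begin{corollary}[Maximal steepness]\label{cor:entire}
Let $K(x,y)=(2\pi s^2)^{-n/2}e^{-|x-y|^2/2s^2}$, $f=0$ and $\rho=\rho_1(\cdot/a)$, where $\rho_1$ satisfies (H2) with radius $1$. There is a $C=C(n,\rho_1)$ such that every stable Lipschitz stationary solution in a ball of radius $s$ has oscillation at most $Ca$ there. If $u$ is such a solution in every ball of radius $s$ in $\R^n$, then
\[
|u(x)-u(y)|\le Ca\,\big(1+|x-y|/s\big)\qquad\text{for all }x,y\in\R^n .
\]
The order $a/s$ of this bound on the slope is attained.
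\end{corollary}

\begin{proof}
The substitution $u(x)=a\,v(x/s)$ reduces to $a=s=1$. Apply Theorem~\ref{thm:boundary} in unit balls and add the estimates along a segment. For the last claim, $u(x)=l\cdot x$ is stationary because $\rho'$ is odd. Writing $K=J(x-y)$ and extending $\varphi$ by zero,
\[
Q(\varphi)=(2\pi)^{-n}\int|\hat\varphi(\xi)|^2\int J(y)\,\rho''(l\cdot y)\,(1-\cos\xi\cdot y)\,dy\,d\xi .
\]
The inner integral is at most $-c\min(1,|\xi|^2)$ when $l=0$, and it differs from its value at $l=0$ by at most $C|l|\min(1,|\xi|^2)$. So $u$ is stable for small $|l|$.
\end{proof}

\section{Analytical examples}\label{sec:examples}

\subsection{Values of the threshold}

\begin{example}[Well-mixed population]
Let $K\equiv1$ on $\overline\Omega\times\overline\Omega$. Then $\lambda_K(E)=P_E(\Omega)$, so
\[
\gamma^*=\omega\cdot\inf_{\text{sweepouts}}\ \sup_t\ P_{E_t}(\Omega).
\]
The second factor is the width of $\Omega$ in the sense of min--max theory, taken over nested families of sets of finite perimeter. Among sets filling half of a ball, the half-ball has the least relative perimeter \cite{Ros}. Hence the width of a ball is the area of its equatorial disc, and the width of any domain is at least that of each ball it contains. For a disc of radius $R$ in the plane, $\gamma^*=2R\omega$. Joining two such discs by a narrow neck does not lower the threshold, although the neck offers a very short border.
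\end{example}

\begin{example}[Intervals]
If $n=1$, then $\cW=\max_xK(x,x)$. Initial segments give the upper bound. For the lower bound, any subinterval is half filled by some $E_t$, which then has a boundary point $x$ in it, and $\lambda_K(E_t)\ge K(x,x)$. In the setting of the experiments of \cite{MFM}, with a Gaussian of width $s$ and $\rho=\rho_1(\cdot/a)$,
\[
\gamma^*=\frac{\omega(\rho_1)}{a\,s\sqrt{2\pi}},
\]
whatever the length of the interval.
\end{example}

\begin{example}[Gaussian kernels in higher dimensions]
Let $K$ be the Gaussian of Corollary~\ref{cor:entire}, and suppose that $\Omega$ contains a ball of radius $s$. Then $c_n/s\le\cW\le1/(s\sqrt{2\pi})$. The lower bound follows from \eqref{eq:perim} on that ball, where $K\ge cs^{-n}$. The upper bound follows from Schur's test, since $K(x,\cdot)$ has integral $1/(s\sqrt{2\pi})$ over any hyperplane through $x$. So $\gamma^*$ is again of order $1/(as)$, uniformly in the domain.
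\end{example}

\subsection{Counterexamples with weakened conditions}

\begin{example}[Without continuity]
In an isolated population with $f=0$, divide $\Omega$ into many small sets and give them constant strategies more than $a$ apart. This profile is stationary, as in \cite{MFM}, and $\cC(u)$ is as small as we like. It is also stable, since $Q(\varphi)=\frac12\iint K\rho''(u(x)-u(y))(\varphi(x)-\varphi(y))^2\le0$. Diversity with sharp borders needs no forcing.
\end{example}

\begin{example}[With the Nash property in place of stability]
Let $K$ be Gaussian, $f=0$, and $\rho$ nonincreasing on $[0,\infty)$. For $u(x)=l\cdot x$ on $\R^n$ with $l\neq0$, the function $z\mapsto S(x,u(x)+z)$ is a convolution of two even unimodal functions, so it is largest at $z=0$. Affine profiles of every slope are therefore Nash equilibria. By Corollary~\ref{cor:entire}, the steep ones are unstable.
\end{example}

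\begin{example}[No pointwise bound with an environment when $n\ge2$]
Take an isolated population with $K\equiv1$, so that $\nabla_xS_z=0$. Let $u$ be a smooth, radially nonincreasing spike of any height, supported in a ball of radius $r$, and let $G=(|\nabla u|^2+r^2)^{1/2}$. Schur's test and the coarea formula give \eqref{eq:suff} with
\[
\gamma_1=\sup_x\int_\Omega|\rho''(u(x)-u(y))|\,G(y)\,dy\le C(r^{n-1}+r).
\]
An arbitrarily weak environment can thus hold up an arbitrarily tall, thin spike. This is why Theorem~\ref{thm:main} is stated in terms of $\cC(u)$.
\end{example}

\begin{example}[A kernel with a sharp edge]
The smoothness in (H3) cannot be replaced by Lipschitz continuity of $x\mapsto K(x,\cdot)$ in $L^1$, the condition in the regularity theorem of \cite{MFM}. Let $\Omega=(0,1)$ and $f=0$. Let $K$ equal $1$ for $|x-y|\le2$, $M$ for $2<|x-y|\le5$, and $0$ otherwise. Pick $d\in(0,a)$ with $\rho'(d)<0$. For $L>2a$ set
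\[
u(y)=Ly\ \text{ on }[-1,2],\qquad u(y)=L(y-5)+d\ \text{ on }[4,6],\qquad u(y)=L(y+5)-d\ \text{ on }[-5,-3],
\]
and $u=3L$ elsewhere. For $x\in\Omega$ and $0<z<L$,
\[
S(x,z)=\frac{1+M}{L}\int_\R\rho+\frac ML\int_{-d}^{d}\rho(z-Lx-\tau)\,d\tau .
\]
So $u$ is stationary and $b=2M\rho'(d)/L$, while $\cB(\varphi)\le\omega\|\varphi\|_2^2/L$. If $2M|\rho'(d)|>\omega$, then $u$ is strictly stable for every $L>2a$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For a positive semidefinite kernel under (H1)--(H3), the least environmental strength that sustains a stable gradient with $\cC(u)<\epsilon$ tends to $\omega(\rho)\cW(K)$ as $\epsilon\to0$. Spreading the strategies further weakens the pull of coordination, but it weakens the restoring force of the environment in the same proportion. For Gaussian kernels the threshold is of order $1/(as)$, so narrower recognition and more local interaction both make a continuum harder to maintain. Within this model, a stable gradual change much steeper than $a/s$ is evidence of incentives that vary inside the region, because influence from the boundary cannot produce it.

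Some questions remain. We have not decided the case $\gamma=\gamma^*$, or whether $\gamma^*$ is sharp for all kernels that are not positive semidefinite. The environment in Theorem~\ref{thm:main}(ii) is fitted to the profile, and a prescribed family of environments may have a larger threshold. We do not know the exact Gaussian width when $n\ge2$. Finally, our results concern stationary solutions, and they do not describe where borders form when the forcing is too weak.

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BHT} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. arXiv:0907.4662.
\bibitem{CCS} X. Cabr\'e, E. Cinti and J. Serra. Stable solutions to the fractional Allen--Cahn equation in the nonlocal perimeter regime. arXiv:2111.06285.
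\bibitem{CFS} M. Caselli, E. Florit-Simon and J. Serra. Yau's conjecture for nonlocal minimal surfaces. arXiv:2306.07100.
\bibitem{CL} G. R. Chambers and Y. Liokumovich. Existence of minimal hypersurfaces in complete manifolds of finite volume. arXiv:1609.04058.
\bibitem{CSV} E. Cinti, J. Serra and E. Valdinoci. Quantitative flatness results and $BV$-estimates for stable nonlocal minimal surfaces. arXiv:1602.00540.
\bibitem{Endler} J. A. Endler. \emph{Geographic Variation, Speciation, and Clines}. Princeton University Press, 1977.
\bibitem{GPY} J. Garnier, G. Papanicolaou and T.-W. Yang. Consensus convergence with stochastic effects. arXiv:1508.07313.
\bibitem{Guaraco} M. A. M. Guaraco. Min--max for phase transitions and the existence of embedded minimal hypersurfaces. \emph{J. Differential Geom.} 108, 2018.
\bibitem{Heeringa} W. Heeringa and J. Nerbonne. Dialect areas and dialect continua. \emph{Language Variation and Change} 13, 2001.
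\bibitem{HK} R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. \emph{J. Artificial Societies and Social Simulation} 5(3), 2002.
\bibitem{HO} J. M. Hendrickx and A. Olshevsky. On symmetric continuum opinion dynamics. arXiv:1311.0355.
\bibitem{Henry} D. Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840, Springer, 1981.
\bibitem{MB} J. S. McAlister and N. Burns. Myopic best response replicates the mean curvature flow. arXiv:2609.37803.
\bibitem{MFM} J. S. McAlister, N. H. Fefferman and T. Mengesha. Nonlinear nonlocal diffusion equations for the analysis of coordination. arXiv:2506.13929.
\bibitem{Pitts} J. T. Pitts. \emph{Existence and Regularity of Minimal Surfaces on Riemannian Manifolds}. Princeton University Press, 1981.
\bibitem{Ros} A. Ros. The isoperimetric problem. In \emph{Global Theory of Minimal Surfaces}, Clay Math. Proc. 2, 2005.
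\bibitem{SZ} P. Sternberg and K. Zumbrun. Connectivity of phase boundaries in strictly convex domains. \emph{Arch. Rational Mech. Anal.} 141, 1998.
\bibitem{WSG} D. A. Wiley, S. H. Strogatz and M. Girvan. The size of the sync basin. \emph{Chaos} 16, 2006.
\end{thebibliography}

\appendix
\section{Proofs of the main results}\label{app}

Convergence of sets means convergence of their indicator functions in $L^1(\Omega)$. We use the following standard facts \cite[Chapter 3]{AFP}.
\begin{itemize}
\item[(F1)] Bounded subsets of $BV(\Omega)$ are precompact in $L^1(\Omega)$, and their limit points lie in $BV(\Omega)$.
\item[(F2)] If $E$ fills between one third and two thirds of a ball $B\subset\Omega$ of radius $r$, then $P_E(B)\ge c_nr^{n-1}$.
\item[(F3)] If $V\in BV(\Omega)$ and $0\le V\le L$, there are $u_j\in C^\infty(\overline\Omega)$ with $0\le u_j\le L$, $u_j\to V$ in $L^1$, and $\int_\Omega|\nabla u_j|\to|DV|(\Omega)$.
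\item[(F4)] Let $v_j$ be Lipschitz on $\Omega$, and suppose that for every $z$ the sets $\{v_j<z\}$ converge to a set $A_z$ of finite perimeter. Then for continuous $\Phi\ge0$,
\[
\liminf_j\int_\Omega\Phi(x,v_j(x))\,|\nabla v_j|\,dx\ge\int_\R\int_\Omega\Phi(x,z)\,dP_{A_z}(x)\,dz .
\]
\end{itemize}
Fact (F4) combines the coarea formula, lower semicontinuity of perimeter and Fatou's lemma.

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
A perturbation $v\in C(\overline\Omega)$ of $u$ solves $v_t=\cL v+R(v)$, with $R$ locally Lipschitz and $\|R(v)\|_\infty=O(\|v\|_\infty^2)$. For such an equation in a Banach space, zero is asymptotically stable if the spectral radius of $e^{\cL}$ is less than $1$, and unstable if it exceeds $1$ \cite[\S5.1]{Henry}.

If $u$ is not stable, there is a continuous $\varphi$ with $\|\varphi\|_2=1$ and $Q(\varphi)>0$. The spectral theorem and Jensen's inequality give $\langle e^{t\cL}\varphi,\varphi\rangle\ge e^{tQ(\varphi)}$. So the spectral radius of $e^{\cL}$ on $C(\overline\Omega)$ exceeds $1$.

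If $Q\le-c\|\cdot\|_2^2$, then $\|e^{t\cL}\varphi\|_2\le e^{-ct}\|\varphi\|_2$, and testing with indicators of small balls gives $b\le-c$. The integral operator $\cL-b$ is bounded from $L^2(\Omega)$ to $C(\overline\Omega)$. Duhamel's formula then gives $\|e^{t\cL}\varphi\|_\infty\le C(1+t)e^{-ct}\|\varphi\|_\infty$, so the spectral radius is less than $1$. Since $b\le-c$, the implicit function theorem shows that $u$ is $C^1$ with bounded gradient. By (H1) it is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose there are Lipschitz stationary solutions $u_j$ of index $k_j$, each with its own boundary data and environment of strength at most $\gamma$, such that $(1+k_j)\,\cC(u_j)\to0$. We construct a sweepout with $\omega\lambda_K(E_t)\le\gamma$ for all $t$. This gives $\gamma\ge\gamma^*$ and proves (i). All level sets below are subsets of $\Omega$.

\emph{Step 1: choice of levels.} Choose integers $N_j\to\infty$ with $N_j^2(1+k_j)\,\cC(u_j)\to0$, and put $\ell_j=2(N_j+a)(N_j+k_j)$. If $I$ is an interval of length $\ell_j$, then
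\begin{equation}\label{eq:thin}
|\{u_j\in I\}|\le\Big(1+\frac{\ell_j}{2a}\Big)\cC(u_j)\longrightarrow0 .
\end{equation}
For $t\in(0,1)$, pick $q$ with $|\{u_j<q\}|\le t|\Omega|\le|\{u_j\le q\}|$. Apply Lemma~\ref{lem:quiet} to $[q,q+\ell_j]$ with $\nu=\mu$ and $N=N_j$, and call the resulting center $z_j(t)$. By \eqref{eq:thin}, the set $A_j(t)=\{u_j<z_j(t)\}$ satisfies $|A_j(t)|\to t|\Omega|$. The constant in \eqref{eq:quiet} is $\gamma_j=\gamma+\|\rho'\|_\infty\|H\|_1/N_j$, which tends to $\gamma$.

\emph{Step 2: compactness.} Fix $t$ and let $v_j=u_j-z_j(t)$. Let $A\subset\Omega$ be a Borel set of diameter at most $r_0$, and let $I\subset(-N_j,N_j)$ be an interval of length at most $\sigma$. Take $\eta$ in \eqref{eq:quiet} to be the indicator of $A\cap\{v_j\in I\}$, and write $V=\int\eta|\nabla v_j|$. By \eqref{eq:beta}, $\beta^2V^2\le\gamma_jV$, so $V\le\gamma_j/\beta^2$. Covering by finitely many such $A$ and $I$ gives, for each $M>0$,
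\begin{equation}\label{eq:bv}
\limsup_j\int_{\{|v_j|\le M\}}|\nabla v_j|\,dx<\infty .
\end{equation}
The functions $\min\{1,\max\{0,-v_j\}\}$ are therefore bounded in $BV(\Omega)$. By \eqref{eq:thin}, their $L^1$ distance from $\chi_{A_j(t)}$ tends to zero. By (F1), the sequence $A_j(t)$ is precompact and its limit points have finite perimeter.

Pass to a subsequence along which $A_j(t)$ converges for every rational $t$. For fixed $j$, the sets $A_j(t)$ are sublevel sets of one function, so any two are ordered by inclusion. Hence $|A_j(t)\,\triangle\,A_j(t')|\to|t-t'||\Omega|$, and $|A_j(t')\setminus A_j(t)|\to0$ for $t'<t$. It follows that $A_j(t)$ is a Cauchy sequence for every $t$, and that the limits $E_t$ form a sweepout.

\emph{Step 3: the limiting inequality.} Fix $t$ again, and write $E=E_t$. By \eqref{eq:thin}, $\{v_j<z\}\to E$ for every $z\in\R$. Let $\pi_j$ be the image of $|\nabla v_j|\,dx$ under $x\mapsto(x,v_j(x))$. By \eqref{eq:bv}, a subsequence converges vaguely on $\Omega\times\R$ to a measure $\pi$ which is finite on each strip $\Omega\times(-M,M)$. By (F4),
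\[
\pi\ge P_E\otimes dz .
\]
For $\Phi\in C_c(\Omega\times\R)$ and large $j$, the function $\eta=\Phi(x,v_j(x))$ is admissible in \eqref{eq:quiet}. The measures $\pi_j\otimes\pi_j$ converge vaguely to $\pi\otimes\pi$, and so
\begin{equation}\label{eq:limit}
-\iint K(x,y)\rho''(z-z')\,\Phi(x,z)\Phi(y,z')\,d\pi(x,z)\,d\pi(y,z')\le\gamma\int\Phi^2\,d\pi .
\end{equation}
The kernel is bounded and strips have finite measure. By density, \eqref{eq:limit} holds for every $\Phi\in L^2(\pi)$ that vanishes outside a strip.

Write $P_E\otimes dz=h\,\pi$ with $0\le h\le1$. Let $\phi$ be Borel with $\int\phi^2dP_E\le1$, and let $\zeta\in C_c(\R)$ with $\|\zeta\|_2=1$. For $\Phi=h(x,z)\phi(x)\zeta(z)$ we have $\int\Phi^2d\pi\le1$, because $h^2\le h$. The left side of \eqref{eq:limit} factors, and we obtain
\[
\Big(\iint K(x,y)\phi(x)\phi(y)\,dP_E\,dP_E\Big)\,\langle-\rho''*\zeta,\zeta\rangle\le\gamma .
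\]
Taking suprema over $\phi$ and $\zeta$ gives $\lambda_K(E)\,\omega\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose a sweepout and a number $\gamma_1$ such that $\bar\lambda=\sup_t\lambda_K(E_t)$ satisfies $\omega\bar\lambda<\gamma_1<\gamma$. By \eqref{eq:perim}, the perimeters $P_{E_t}(\Omega)$ are uniformly bounded. For $L>0$ set
\[
V(x)=L\inf\{t\in\mathbb{Q}\cap(0,1):x\in E_t\},
\]
with $\inf\emptyset=1$. Up to null sets, $\{V<z\}=E_{z/L}$ for $0<z<L$. So $V$ is uniformly distributed on $[0,L]$, and $V\in BV(\Omega)$ by the coarea formula.

For a finite measure $\pi$ on the compact set $Y=\overline\Omega\times[0,L]$, let $\Lambda(\pi)$ be the supremum of the left side of \eqref{eq:limit} over all $\Phi$ with $\int\Phi^2d\pi\le1$. Let $\pi_\infty$ be the measure $dP_{E_{z/L}}(x)\,dz$ on $Y$. Its mass is $|DV|(\Omega)$.

\emph{Step 1: $\Lambda(\pi_\infty)\le\omega\bar\lambda$.} Since $K$ is continuous and positive semidefinite, Mercer's theorem gives continuous functions $e_i$ with $K(x,y)=\sum_ie_i(x)e_i(y)$, uniformly on $\overline\Omega\times\overline\Omega$. Given $\Phi\in L^2(\pi_\infty)$, put $\zeta_i(z)=\int e_i(x)\Phi(x,z)\,dP_{E_{z/L}}(x)$ for $0<z<L$, and $\zeta_i=0$ elsewhere. By \eqref{eq:omega}, the left side of \eqref{eq:limit} is
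\[
\sum_i\langle-\rho''*\zeta_i,\zeta_i\rangle\le\omega\sum_i\|\zeta_i\|_2^2
=\omega\int_0^L\!\iint K(x,y)\Phi(x,z)\Phi(y,z)\,dP_{E_{z/L}}dP_{E_{z/L}}\,dz\le\omega\bar\lambda\int\Phi^2d\pi_\infty .
\]

\emph{Step 2: smoothing.} Take $u_j\to V$ as in (F3), and put $G_j=(|\nabla u_j|^2+j^{-2})^{1/2}$. Let $\pi_j$ be the image of $G_j\,dx$ under $x\mapsto(x,u_j(x))$. The distribution of $V$ has no atoms, so $\{u_j<z\}\to\{V<z\}$ for every $z$. By (F4), every weak limit point of $\pi_j$ on $Y$ is at least $\pi_\infty$. The total masses converge to that of $\pi_\infty$, so $\pi_j\to\pi_\infty$ weakly.

We claim that $\limsup_j\Lambda(\pi_j)\le\Lambda(\pi_\infty)$. Let $\int\Phi_j^2d\pi_j\le1$. The signed measures $\tau_j=\Phi_j\pi_j$ have bounded total variation, so any subsequence has a further subsequence converging weakly to some $\tau$. For $\psi\in C(Y)$, the Cauchy--Schwarz inequality gives $|\int\psi\,d\tau|\le\|\psi\|_{L^2(\pi_\infty)}$. Hence $\tau=\Phi\,\pi_\infty$ with $\int\Phi^2d\pi_\infty\le1$. By the Stone--Weierstrass theorem, $\tau_j\otimes\tau_j\to\tau\otimes\tau$ weakly. The kernel in \eqref{eq:limit} is continuous on $Y\times Y$, so the claim follows.

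The distribution functions of $u_j$ converge uniformly to that of $V$, since the latter is continuous. We can therefore fix $j$ with $\Lambda(\pi_j)\le\gamma_1$ and $\cC(u_j)\le3a|\Omega|/L$. Then $u=u_j$ and $G=G_j$ satisfy \eqref{eq:suff}.

\emph{Step 3: the environment.} Take the boundary data $u(y)=Ly_1$. Then $m(z)$ is at most the integral of $H$ over a set of measure at most $3a|\Omega|/L$, plus its integral over a slab $\{|y_1-z/L|\le a/L\}$. Since $H\in L^1$, $\sup_zm(z)\to0$ as $L\to\infty$. By \eqref{eq:m}, for large $L$ we have $\gamma>\gamma_1+\sup|\nabla_xS_z|$ and $\cC(u)<\epsilon$. Lemma~\ref{lem:suff} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
(i) Fix $\zeta\in C_c(\R)$ with $\|\zeta\|_2=1$ and $\kappa\langle-\rho''*\zeta,\zeta\rangle>\gamma$, and let $N$ be so large that $\zeta$ is supported in $(-N,N)$. Suppose that $k=\ind(u)<\infty$ and $\osc_\Omega u\ge2(N+a)(N+k)$.

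After reflecting $x$ if necessary, $u$ has a minimum point $x_-\in\overline\Omega$ to the left of a maximum point. For $z$ between the minimum and the maximum, let $X(z)$ be the first $x\ge x_-$ with $u(x)=z$. Then $X$ is increasing, and its Stieltjes measure $dX$ has mass at most $|\Omega|$. Apply Lemma~\ref{lem:quiet} inside the range $u(\overline\Omega)$, with $\nu=\mu+dX$. On $(\bar z-N,\bar z+N)$ the function $X$ varies by at most $C/N$, where $C=\|H\|_1+|\Omega|$.

Let $D$ be the image of $X$, which is a Borel set. On $D$ the function $u$ is injective with inverse $X$. By the area formula, it carries $\chi_D|u'|\,dx$ to Lebesgue measure on its range. With $\eta=\chi_D\,\zeta(u-\bar z)$, inequality \eqref{eq:quiet} gives
\[
-\iint K\big(X(\bar z+z),X(\bar z+z')\big)\,\rho''(z-z')\,\zeta(z)\zeta(z')\,dz\,dz'\le\gamma+\frac{C\|\rho'\|_\infty}{N}.
\]
By uniform continuity of $K$, the left side tends to $\kappa\langle-\rho''*\zeta,\zeta\rangle$ as $N\to\infty$, uniformly in $u$. This is a contradiction for some $N$ depending only on $\gamma,\Omega,K,\rho$. For that $N$, $\osc_\Omega u<2(N+a)(N+k)$.

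(ii) Let $u(x)=Lx$ on $\R$ and $G=L$. Splitting $K=\kappa+(K-\kappa)$ and using \eqref{eq:omega} and Young's inequality gives \eqref{eq:suff} with
\[
\gamma_1=\omega\kappa+\|\rho''\|_1\max\{|K(x,y)-\kappa|:x,y\in\overline\Omega,\ |x-y|\le a/L\}.
\]
As $L\to\infty$, $\gamma_1\to\omega\kappa$ and $\sup m\to0$. Apply Lemma~\ref{lem:suff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
We may assume $k=\ind(u)<\infty$. Write $w(x)=S(x,u(x))$ for the payoff of player $x$. It is positive by \eqref{eq:beta} and the continuity of $u$. Constants below depend only on $\Omega,K,\rho,p$.

\emph{Step 1: every small ball contains a player with a definite payoff.} Let $B\subset\Omega$ be a ball of radius $r\le\min\{1,r_0/2\}$. For $i\in\mathbb{Z}$ let $I_i=[i\sigma,(i+1)\sigma)$, let $\eta_i$ be the indicator of $B\cap\{u\in I_i\}$, and put $V_i=\int\eta_i|\nabla u|$. Call $i$ good if $Q(\eta_i|\nabla u|)\le0$.

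The functions $\eta_i|\nabla u|$ and $\eta_{i'}|\nabla u|$ are $Q$-orthogonal when $|i-i'|\ge M:=\lceil a/\sigma\rceil+1$. So each residue class modulo $M$ contains at most $k$ indices that are not good. For good $i$, Lemma~\ref{lem:nec} and \eqref{eq:beta} give $\beta^2V_i\le\|\rho'\|_\infty\sup_{I_i}m$. Since $\sum_i\sup_{I_i}m\le(2+2a/\sigma)\|H\|_1$, we obtain
\[
\sum_{i\text{ good}}V_i\le C .
\]
Let $q_1\le q_2$ be $1/3$- and $2/3$-quantiles of $u$ on $B$. If $I_i\subset[q_1,q_2]$, then $V_i\ge c_n\sigma r^{n-1}$ by (F2) and the coarea formula. Hence $[q_1,q_2]$ meets at most $C(r^{1-n}+k)$ of the intervals $I_i$. At least a third of $B$ has its strategy in $[q_1,q_2]$, so some set $B\cap\{u\in I_i\}$ has measure at least $cr^n/(r^{1-n}+k)$. By \eqref{eq:beta}, any $x_1$ in this set satisfies
\begin{equation}\label{eq:one}
w(x_1)\ge\frac{c\,r^n}{r^{1-n}+k}.
\end{equation}

\emph{Step 2: every player has a definite payoff.} Since $S_z(x,u(x))=0$, we have $\nabla w=\nabla_xS(x,u(x))$ almost everywhere. By (H4) and H\"older's inequality,
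\[
|\nabla w|\le A\big(\|\rho\|_\infty\|H\|_1\big)^{1/p}\,w^{1-1/p}.
\]
Thus $w^{1/p}$, or $\log w$ if $p=\infty$, has gradient bounded by a constant. By (H1), each $x_0\in\Omega$ is the vertex of a convex cone of fixed shape contained in $\Omega$. For all $r$ below a fixed bound, this cone contains a ball $B$ of radius $r$ lying within distance $Cr$ of $x_0$.

If $p=\infty$, fix such an $r$. Then \eqref{eq:one} gives $w(x_0)\ge c\,w(x_1)\ge c/(1+k)$. If $p<\infty$, take $r=\delta(1+k)^{-1/(p-n)}$ with $\delta>0$ small. Then \eqref{eq:one} gives
\[
w(x_1)\ge\frac{c\,r^p}{r^{p+1-2n}+kr^{p-n}}\ge\frac{c\,r^p}{\delta^{p+1-2n}+\delta^{p-n}} .
\]
Both exponents of $\delta$ are positive, because $p>2n-1$. For a small fixed $\delta$ we therefore have $w(x_0)^{1/p}\ge w(x_1)^{1/p}-Cr\ge r$. In both cases $w(x_0)\ge c(1+k)^{-\alpha}$.

\emph{Step 3: the oscillation.} We have $w(x)\le\|\rho\|_\infty m(u(x))$, so $m\ge c(1+k)^{-\alpha}$ on $u(\Omega)$. This set is an interval, because $\Omega$ is connected. Since $\int m=2a\|H\|_1$, its length is at most $C(1+k)^\alpha$.
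\end{proof}

\end{document}
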